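\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\1}{\mathbbm 1}
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1.\ }}{\qed\par\medskip}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\title{A Short Proof of the Dichotomy for Secure and Robust Identification via Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the dichotomy theorem of Boche, Deppe and Winter
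for compound wiretap channels with a finite classical input alphabet and
finite-dimensional quantum outputs. The theorem says that the secure
identification capacity, simultaneous or not, is the transmission capacity of
the legal channel if the secrecy capacity is positive, and is zero otherwise.
Our main step turns an identification code into a random access code, in a way
that does not depend on the channel. The weak converse then follows from Fano's
inequality, without types, typical subspaces or covering lemmas. For the zero
case, a linear code turns one secret bit into a positive secrecy rate, so no
wiretap coding theorem is needed. We import only textbook entropy inequalities
and the coding theorem for ordinary message transmission. The same proof applies
to arbitrarily varying channels with finite state sets.
\end{abstract}

\section{Introduction}
\label{Introduction}
In the identification problem of Ahlswede and Dueck \cite{AD-A}, the receiver
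picks a message and has to decide whether it is the one that was sent. With
stochastic encoding, the number of messages grows doubly exponentially in the
block length, and for a discrete memoryless channel the best rate on this scale
is Shannon's capacity. The converse is the harder half of this statement. The
receiver never learns the message, so Fano's inequality cannot be applied to it.
The converse in \cite{AD-A} needs exponentially small errors. Han and Verd\'u
\cite{HV} proved the strong converse by approximating output distributions, a
method now called resolvability or soft covering. See \cite{Watanabe} for a
recent version and \cite{survey} for a survey.

For classical-quantum channels (cq-channels), L\"ober \cite{Loeber} determined
the capacity of simultaneous codes, in which all tests of the receiver come from
one measurement. Ahlswede and Winter \cite{AW} removed this restriction with their
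operator Chernoff bound. Other proofs of quantum soft covering are now available
\cite{CG,HCG}, and Singh \cite{Singh1,Singh2} has obtained converse bounds for
general quantum channels from Sudakov's inequality. These approaches bound the
number of output states of one known channel that can be far apart in trace norm.

Identification in the presence of a wiretapper obeys a dichotomy, discovered for
classical channels by Ahlswede and Zhang \cite{AZ}: secrecy either costs no rate
or is impossible. Boche and Deppe \cite{BD} extended it to classical compound
channels. Boche, Deppe and Winter \cite{BDW} proved it for compound and
arbitrarily varying channels with quantum outputs. For the upper bound, they use
a net of types and a second net of weights on the first one to reach a code of
nearly constant composition, and then invoke the converse proof of \cite{AW}.
For the zero case, they estimate two Holevo quantities, one of them through
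Uhlmann's theorem, and invoke a multi-letter formula for the secrecy capacity.

Here we replace both arguments. From an identification code with $N$ messages we
extract a way of sending about $\log\log N$ bits such that each single bit can be
read by one of the tests of the code. Fano's inequality does apply to these bits.
The extraction uses only the encoder, so an unknown channel causes no additional
work. For the zero case we write down a wiretap code directly.

Several ingredients are borrowed. Sampling a list of input words and counting the
possible lists goes back to \cite{AD-A,HV}. Random access codes and the entropy
bound for them are due to Ambainis, Nayak, Ta-Shma and Vazirani
\cite{Nayak,ANTV}, and reductions to random access are familiar from one-way
communication complexity and learning theory \cite{KNR,Klauck,Aaronson}. What we
have not found in the literature is the reduction from identification in
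Lemma~\ref{lem:access}. Our direct part is the two-code construction of
\cite{AD-B,AZ,BDW}, with a second code of fixed length and Gilbert's greedy
argument in place of random selection. The zero case uses Wyner's coset coding
\cite{Wyner} (see \cite{Hayashi} for quantum outputs). We estimate its leakage by
a Fourier expansion, as in smoothing bounds for codes \cite{DDRT} and in the XOR
lemma for the trace distance \cite{SV,Watrous}.

Section~\ref{Basic} fixes the definitions. Section~\ref{Robust} contains the
converse for compound cq-channels. In Section~\ref{Secure} we add the wiretapper
and prove the dichotomy, and in Section~\ref{Jammer} we carry the proof over to
arbitrarily varying channels.

\section{Basic definitions and results}
\label{Basic}
Throughout, $\X$ is a finite alphabet of size $a$. We take $a\geq2$, since
otherwise all capacities vanish. The Hilbert spaces $\cB$ and $\cE$ are finite
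dimensional, and $\cS(\cB)$ is the set of states on $\cB$. Logarithms are binary,
$h$ is the binary entropy, and $[N]=\{1,\dots,N\}$.

A cq-channel is a map $W:\X\to\cS(\cB)$. For a word $x^n$ and a distribution $P$
on $\X^n$ we write
\[
  W(x^n)=W(x_1)\otimes\dots\otimes W(x_n),\qquad W(P)=\sum_{x^n}P(x^n)W(x^n).
\]
The Holevo information of a distribution $Q$ on $\X$ is
$I(Q;W)=S(W(Q))-\sum_xQ(x)S(W(x))$, where $S$ is the von Neumann entropy. We use
Fano's inequality, concavity and strong subadditivity of $S$, and data
processing, all of which can be found in \cite{Wilde}.

\begin{Definition}
A \emph{compound cq-channel} is a non-empty family $\W=\{W_t\}_{t\in\Theta}$ of
cq-channels $\X\to\cS(\cB)$. Together with a second family
$\V=\{V_s\}_{s\in\Sigma}$ of cq-channels $\X\to\cS(\cE)$, it forms a
\emph{compound wiretap cqq-channel} $(\W,\V)$. The index sets may be infinite.
Alice chooses the input, Bob holds the output of $\W$, and Eve that of $\V$.
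\end{Definition}

\begin{Definition}
\label{def:codes}
Consider pairs $(P_i,D_i)$, where $P_i$ is a distribution on $\X^n$ and
$0\leq D_i\leq\1$ is an operator on $\cB^{\otimes n}$.
\begin{enumerate}
\item $M$ such pairs form an \emph{$(n,M,\lambda)$-code} if $\sum_iD_i=\1$ and
$\tr W_t(P_i)D_i\geq1-\lambda$ for all $i$ and $t$.
\item $N$ such pairs form an \emph{$(n,N,\lambda_1,\lambda_2)$ ID-code} if, for
all $t$, all $i$ and all $j\neq i$,
\[
  \tr W_t(P_i)D_i\geq1-\lambda_1,\qquad \tr W_t(P_i)D_j\leq\lambda_2 .
\]
The ID-code is \emph{simultaneous} if there are a POVM $(E_y)$ and sets
$\mathcal A_i$ of outcomes with $D_i=\sum_{y\in\mathcal A_i}E_y$.
\item We speak of an \emph{$(n,M,\lambda,\mu)$ wiretap code}, respectively an
\emph{$(n,N,\lambda_1,\lambda_2,\mu)$ wiretap ID-code}, if in addition
\[
  \tfrac12\|V_s(P_i)-V_s(P_j)\|_1\leq\mu\qquad\text{for all } i,j \text{ and } s .
\]
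\end{enumerate}
\end{Definition}

Denote the largest code sizes by $M(n,\lambda)$, $N(n,\lambda_1,\lambda_2)$, and
so on. The transmission and identification capacities are
\[
  C(\W)=\inf_{\lambda>0}\liminf_{n\to\infty}\frac1n\log M(n,\lambda),\qquad
  C_{\rm ID}(\W)=\inf_{\lambda_1,\lambda_2>0}\liminf_{n\to\infty}
                 \frac1n\log\log N(n,\lambda_1,\lambda_2),
\]
where $\log\log1$ is read as $0$. The secrecy capacity $C_S(\W,\V)$ and the
secure identification capacity $C_{\rm SID}(\W,\V)$ are defined in the same way
from wiretap codes and wiretap ID-codes, with the infimum also over $\mu>0$. The
superscript ``sim'' restricts to simultaneous codes. The \emph{optimistic}
identification capacities have $\limsup$ in place of $\liminf$.

Put
\[
  \chi(\W)=\max_Q\,\inf_{t\in\Theta}I(Q;W_t).
\]
For compound channels we need a single coding theorem, which concerns neither
identification nor secrecy and is also assumed in \cite{BDW}.

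\begin{Theorem}[{Bjelakovi\'c and Boche \cite[Thm.~5.10]{BB}}]
\label{thm:BB}
Every compound cq-channel satisfies $C(\W)\geq\chi(\W)$. \qed
\end{Theorem}

\section{Identification via compound cq-channels}
\label{Robust}
In this section we bound the size of an ID-code. The code need not be
simultaneous.

\begin{Theorem}
\label{thm:converse}
Suppose that the compound cq-channel $\W$ has an $(n,N,\lambda_1,\lambda_2)$
ID-code, and that
\begin{equation}
  \label{eq:eps}
  \varepsilon=\tfrac12\bigl(\lambda_1+\lambda_2+N^{-1/2}\bigr)
\end{equation}
is smaller than $\frac12$. Then
\begin{equation}
  \label{eq:converse}
  \log\log N\leq\frac{n\,\chi(\W)}{1-h(\varepsilon)}+\log(2n\log a).
\end{equation}
\end{Theorem}

The idea is as follows. Draw a number of words from the encoder of a random
message, look at half of them, and guess the message from this half. The test of
the guessed message accepts the words we have looked at. But if $N$ is large, the
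guess is almost always wrong, so the same test rejects the other words. Thus it
tells the two halves apart.

\begin{Lemma}
\label{lem:access}
Let $\{(P_i,D_i):i\in[N]\}$ be an $(n,N,\lambda_1,\lambda_2)$ ID-code for $\W$,
and let $\ell\geq1$ be an integer with $a^{n2^\ell}\leq N$. Then there are random
variables $U\in\{0,1\}^\ell$, $J\in[N]^\ell$ and $X\in\X^n$, with $U$ uniform and
independent of $J$, that have the following property. For every $t\in\Theta$ and
$b\in[\ell]$, measuring $W_t(X)$ with the POVM $(\1-D_{J_b},D_{J_b})$, whose
outcomes are labelled $0$ and $1$, returns the bit $U_b$ with error probability
at most the number $\varepsilon$ in (\ref{eq:eps}).
\end{Lemma}

\begin{pf}
Let $K$ be uniform on $[N]$. Given $K$, draw words $X_u$, $u\in\{0,1\}^\ell$,
independently from $P_K$. For each $b$, form the list $L_b=(X_u:u_b=1)$ and draw
$J_b$, with fresh randomness, from the conditional distribution of $K$ given
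$L_b$. Finally, let $U$ be uniform and independent of all these variables, and
put $X=X_U$.

Fix $t$, $b$ and $u$. Suppose that $u_b=1$. Then $X_u$ is an entry of $L_b$, and
$(J_b,L_b)$ has the same distribution as $(K,L_b)$. Hence
\begin{equation}
  \label{eq:accept}
  \EE\tr W_t(X_u)D_{J_b}=\EE\tr W_t(X_u)D_K=\EE\tr W_t(P_K)D_K\geq1-\lambda_1 .
\end{equation}
Suppose that $u_b=0$. Given $K$, the word $X_u$ is then independent of
$(L_b,J_b)$ and has distribution $P_K$. Hence
\begin{equation}
  \label{eq:reject}
  \EE\tr W_t(X_u)D_{J_b}=\EE\tr W_t(P_K)D_{J_b}\leq\lambda_2+\Pr\{J_b=K\}.
\end{equation}
The list $L_b$ takes at most $a^{n2^{\ell-1}}\leq\sqrt N$ values $y$, and
$\Pr\{K=i,L_b=y\}\leq1/N$. Therefore
\[
  \Pr\{J_b=K\}=\sum_y\sum_i\Pr\{K=i,L_b=y\}\Pr\{K=i\mid L_b=y\}
  \leq\sum_y\frac1N\leq N^{-1/2}.
\]
The claim follows by averaging (\ref{eq:accept}) and (\ref{eq:reject}) over $u$.
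\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:converse}]
Since $\varepsilon<\frac12$, we have $N\geq2$. Put
$\ell=\lfloor\log\log N-\log(n\log a)\rfloor$. It is enough to show that
$\ell(1-h(\varepsilon))\leq n\chi(\W)$, and we may assume $\ell\geq1$. As
$a^{n2^\ell}\leq N$, Lemma~\ref{lem:access} provides $U$, $J$ and $X$. Let $Q_k$
be the distribution of the $k$-th letter of $X$, and let $Q=\frac1n\sum_kQ_k$.

Fix $t$, and let $B^n$ be the output system when $X$ is sent through $W_t$. By
data processing and Fano's inequality, $S(U_b|B^nJ)\leq h(\varepsilon)$ for every
$b$. By strong subadditivity,
$S(U|B^nJ)\leq\sum_bS(U_b|B^nJ)\leq\ell h(\varepsilon)$. Since $S(U|J)=\ell$, we get
\[
  \ell\bigl(1-h(\varepsilon)\bigr)\leq I(U:B^n|J)\leq I(UJ:B^n)\leq I(X:B^n)
  \leq\sum_{k=1}^nI(Q_k;W_t)\leq n\,I(Q;W_t).
\]
The last four steps are the chain rule, data processing for $(U,J)\to X\to B^n$,
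subadditivity of the output entropy, and concavity of $I(\,\cdot\,;W_t)$. The
distribution $Q$ does not depend on $t$, so we may take the infimum over $t$.
\end{pf}

\begin{Corollary}
\label{cor:converse}
For every compound cq-channel, the optimistic identification capacity is at most
$\chi(\W)$.
\end{Corollary}

\begin{pf}
Let $\lambda_1+\lambda_2<1$. Along a sequence of codes whose rates stay away from
zero we have $N\to\infty$. Thus (\ref{eq:converse}) gives
\[
  \limsup_{n\to\infty}\frac1n\log\log N(n,\lambda_1,\lambda_2)
  \leq\frac{\chi(\W)}{1-h\bigl(\frac{\lambda_1+\lambda_2}2\bigr)} .
\]
Now let $\lambda_1,\lambda_2\to0$.
\end{pf}

\section{Secure identification via compound wiretap cqq-channels}
\label{Secure}
We can now prove the main result, which is \cite[Thm.~5.6]{BDW}. For
$|\Theta|=|\Sigma|=1$ it is \cite[Thm.~4.5]{BDW}.

\begin{Theorem}[Dichotomy theorem]
\label{thm:main}
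For every compound wiretap cqq-channel with finite input alphabet and
finite-dimensional outputs,
\begin{equation}
  \label{eq:dichotomy}
  C_{\rm SID}(\W,\V)=C^{\rm sim}_{\rm SID}(\W,\V)=
  \begin{cases}
    C(\W)&\text{if }C_S(\W,\V)>0,\\
    0&\text{if }C_S(\W,\V)=0.
  \end{cases}
\end{equation}
The optimistic secure identification capacities have the same value.
\end{Theorem}

We need one lemma for each case. The first one is the direct part.

\begin{Lemma}
\label{lem:direct}
Let $0<\delta<1$. If there are an $(n,M,\delta)$-code and an
$(m,q,\delta,\delta)$ wiretap code with $q\geq4^{1/\delta}$, then there is a
simultaneous $(n+m,2^M,2\delta,3\delta,\delta)$ wiretap ID-code.
\end{Lemma}

\begin{pf}
Take a maximal family of maps $T_i:[M]\to[q]$, any two of which agree in fewer
than $\delta M$ points. By maximality, each of the $q^M$ maps $[M]\to[q]$ agrees
with some $T_i$ in at least $\delta M$ points. For a given $i$ there are at most
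$2^Mq^{(1-\delta)M}\leq2^{-M}q^M$ such maps, as one sees by choosing first the
set of agreement and then the other values. So the family has at least $2^M$
members, and we keep $2^M$ of them.

Let $(P'_j,D'_j)_{j\in[M]}$ and $(P''_k,D''_k)_{k\in[q]}$ be the two codes, and put
\[
  P_i=\frac1M\sum_{j=1}^MP'_j\otimes P''_{T_i(j)},\qquad
  D_i=\sum_{j=1}^MD'_j\otimes D''_{T_i(j)} .
\]
Thus Alice sends the pair $(j,T_i(j))$ for a uniformly random $j$. All tests come
from the POVM $(D'_j\otimes D''_k)_{j,k}$, which returns her pair with probability
at least $1-2\delta$. When it does, test $i$ accepts, and a test $i'\neq i$
accepts only if $T_{i'}(j)=T_i(j)$, an event of probability less than $\delta$.
This gives the two error bounds. For Eve, the triangle inequality gives
\[
  \tfrac12\|V_s(P_i)-V_s(P_{i'})\|_1
  \leq\frac1M\sum_{j=1}^M\tfrac12
     \bigl\|V_s(P''_{T_i(j)})-V_s(P''_{T_{i'}(j)})\bigr\|_1\leq\delta ,
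\]
as required.
\end{pf}

The second lemma says that one sufficiently reliable and secret bit yields a
positive secrecy rate.

\begin{Lemma}
\label{lem:bit}
Let $\lambda,\mu>0$ be such that $R=1-\log(1+\mu)-\log(1+2\sqrt\lambda)$ is
positive. If there is an $(n,2,\lambda,\mu)$ wiretap code, then
$C_S(\W,\V)\geq R/n$.
\end{Lemma}

\begin{pf}
Let $F\in\FF_2^{m\times k}$ and $G\in\FF_2^{m\times r}$ be matrices, to be chosen
below, and let $|\cdot|$ denote Hamming weight. To send $v\in\FF_2^k$, Alice draws
$w\in\FF_2^r$ uniformly and sends the bits of $c=Fv+Gw$ by $m$ independent uses of
the given code. Fix the channels to Bob and to Eve.

1. Bob measures the $m$ blocks separately. Given $c$, his bits are wrong
independently, each with probability at most $\lambda$. He then looks for a pair
$(v',w')$ such that $Fv'+Gw'$ is nearest to his string, and outputs $v'$. A word
that differs from $c$ in $d$ positions is at least as near as $c$ only if at least
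$d/2$ of these positions are wrong. This has probability at most
$2^d\lambda^{d/2}$. By the union bound and linearity, his error probability is at
most
\[
  \alpha=\sum_{(v',w')\neq(0,0)}(2\sqrt\lambda)^{|Fv'+Gw'|}.
\]

2. Eve's state in block $j$ is $A_{j,0}+(-1)^{c_j}A_{j,1}$, where $A_{j,0}$ and
$A_{j,1}$ are half the sum and half the difference of her two possible states.
Thus $\|A_{j,0}\|_1=1$ and $\|A_{j,1}\|_1\leq\mu$. For $z\in\FF_2^m$, the mean of
$(-1)^{z\cdot Gw}$ over $w$ is $1$ if $G^{\top}z=0$, and $0$ otherwise. Expanding
the tensor product, we find that her state for the message $v$ is
\[
  \EE_w\bigotimes_{j=1}^m\bigl(A_{j,0}+(-1)^{c_j}A_{j,1}\bigr)
  =\sum_{z:\,G^{\top}z=0}(-1)^{z\cdot Fv}\bigotimes_{j=1}^mA_{j,z_j}.
\]
The term $z=0$ does not depend on $v$, and the trace norm is multiplicative under
tensor products. So for any two messages, half the trace norm of the difference
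of her states is at most
\[
  \beta=\sum_{z\neq0:\,G^{\top}z=0}\mu^{|z|}.
\]

3. Neither $\alpha$ nor $\beta$ depends on the channels. Fix $0<\eta<R/2$, put
\[
  k=\lfloor m(R-2\eta)\rfloor,\qquad r=\lceil m(\log(1+\mu)+\eta)\rceil,
\]
and fill $F$ and $G$ with independent uniform bits. For $(v',w')\neq(0,0)$ the
word $Fv'+Gw'$ is uniform, and for $z\neq0$ we have
$\Pr\{G^{\top}z=0\}=2^{-r}$. Since $\sum_z\theta^{|z|}=(1+\theta)^m$,
\[
  \EE\alpha\leq2^{k+r-m}(1+2\sqrt\lambda)^m\leq2^{1-m\eta},\qquad
  \EE\beta\leq2^{-r}(1+\mu)^m\leq2^{-m\eta}.
\]
Hence some choice of $F$ and $G$ has $\alpha+\beta\leq3\cdot2^{-m\eta}$, and it
gives an $(mn,2^k,\alpha,\beta)$ wiretap code. Block lengths between multiples of
$n$ are reached by appending fixed letters, which Bob ignores. Letting
$m\to\infty$ and then $\eta\to0$ proves the lemma.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Suppose that $C_S(\W,\V)>0$, and fix $0<\delta<1$. For some $m$ there is an
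$(m,q,\delta,\delta)$ wiretap code with $q\geq4^{1/\delta}$. We keep this code
fixed while $n$ grows. Lemma~\ref{lem:direct} gives simultaneous wiretap ID-codes
of length $n+m$ with $\log\log N=\log M(n,\delta)$, whose errors and leakage are
at most $3\delta$. Hence $C^{\rm sim}_{\rm SID}(\W,\V)\geq C(\W)$. Together with
Corollary~\ref{cor:converse} and Theorem~\ref{thm:BB}, this yields
\begin{equation}
  \label{eq:chain}
  C(\W)\leq C^{\rm sim}_{\rm SID}(\W,\V)\leq C_{\rm SID}(\W,\V)
  \leq C_{\rm ID}(\W)\leq\chi(\W)\leq C(\W),
\end{equation}
and the same chain holds for the optimistic identification capacities.

Suppose that $C_S(\W,\V)=0$. If an $(n,N,\frac18,\frac18,\frac18)$ wiretap ID-code
had $N\geq2$, then $(P_1,D_1)$ and $(P_2,\1-D_1)$ would form an
$(n,2,\frac18,\frac18)$ wiretap code. Since
$\frac98\bigl(1+\frac1{\sqrt2}\bigr)<2$, Lemma~\ref{lem:bit} would give
$C_S(\W,\V)>0$. So $N(n,\frac18,\frac18,\frac18)=1$ for every $n$, and all the
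secure identification capacities vanish.
\end{pf}

The capacity theorem without a wiretapper \cite[Thm.~3.5]{BDW} is a special case.

\begin{Corollary}
\label{cor:compound}
Every compound cq-channel satisfies
$C_{\rm ID}(\W)=C^{\rm sim}_{\rm ID}(\W)=C(\W)=\chi(\W)$, and the optimistic
identification capacities have the same value.
\end{Corollary}

\begin{pf}
Let $\V$ consist of one constant channel. Then the secrecy condition is void and
$C_S(\W,\V)=C(\W)$, so both cases of (\ref{eq:dichotomy}) give the value $C(\W)$.
It equals $\chi(\W)$ by Corollary~\ref{cor:converse} and Theorem~\ref{thm:BB}.
\end{pf}

\section{Secure identification against a jammer}
\label{Jammer}
In this section $\Theta$ and $\Sigma$ are finite, as in
\cite[Secs.~VI and VII]{BDW}, and the channel may change from letter to letter.

\begin{Definition}
For $t^n\in\Theta^n$ put
$W_{t^n}(x^n)=W_{t_1}(x_1)\otimes\dots\otimes W_{t_n}(x_n)$, and define $V_{s^n}$
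likewise. Codes and capacities of the \emph{arbitrarily varying} channels $\W$ and
$(\W,\V)$ are defined as in Section~\ref{Basic}, with the conditions of
Definition~\ref{def:codes} imposed for all $t^n\in\Theta^n$ and $s^n\in\Sigma^n$.
\end{Definition}

Let $\conv(\W)$ be the compound channel consisting of the mixtures
$W_p=\sum_tp(t)W_t$, and let $C_{\rm ran}(\W)=\chi(\conv(\W))$. The channel $\W$
is \emph{symmetrizable} if there are distributions $\tau(\cdot|x)$ on $\Theta$ with
$\sum_t\tau(t|x)W_t(x')=\sum_t\tau(t|x')W_t(x)$ for all $x,x'\in\X$. The following
transmission theorem takes the place of Theorem~\ref{thm:BB}. We use it in the
form quoted in \cite[Sec.~VI]{BDW}.

\begin{Theorem}[Ahlswede and Blinovsky \cite{AB}]
\label{thm:AB}
An arbitrarily varying cq-channel has $C(\W)=0$ if it is symmetrizable, and
$C(\W)=C_{\rm ran}(\W)$ otherwise. \qed
\end{Theorem}

\begin{Theorem}[Dichotomy]
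The formula (\ref{eq:dichotomy}) holds for every arbitrarily varying wiretap
cqq-channel with finite state sets. Moreover,
$C_{\rm ID}(\W)=C^{\rm sim}_{\rm ID}(\W)=C(\W)$.
\end{Theorem}

\begin{pf}
The proofs of Lemmas~\ref{lem:direct} and~\ref{lem:bit} use one property of the
model: when a block is cut into sub-blocks, every admissible channel is a tensor
product of channels admissible for the sub-blocks. Arbitrarily varying channels
have this property. So the zero case and the direct part follow as before.

For the upper bound, note that
$W_p(x^n)=\sum_{t^n}p(t_1)\cdots p(t_n)W_{t^n}(x^n)$. Thus an ID-code for the
arbitrarily varying channel $\W$ is an ID-code for the compound channel
$\conv(\W)$, and Corollary~\ref{cor:converse} gives
$C_{\rm ID}(\W)\leq C_{\rm ran}(\W)$. If $C_S(\W,\V)>0$, then $C(\W)>0$, and so
$C_{\rm ran}(\W)=C(\W)$ by Theorem~\ref{thm:AB}. This closes the chain
(\ref{eq:chain}), with $C_{\rm ran}$ in place of $\chi$. The last assertion
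follows by taking $\V$ constant.
\end{pf}

\section{Conclusions}
\label{Conclusions}
We have recovered the identification capacity theorems of \cite{BDW} from the
corresponding transmission theorems and three elementary lemmas. Two features of
the problem no longer need separate treatment. Channel uncertainty costs nothing
in the converse, because Lemma~\ref{lem:access} fixes the input distribution
before a channel is chosen. Incompatible tests cost nothing either, because the
bits $U_b$ are never measured together: only their conditional entropies are
added.

Like the converse for compound channels in \cite{BDW}, ours is a weak converse. It
is explicit at finite block length and contains no term depending on the output
dimension or on the number of channels. It does not recover the strong converse
of \cite{AW} for a single known channel, since the factor $1-h(\varepsilon)$
remains in (\ref{eq:converse}). We leave open whether a variant of
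Lemma~\ref{lem:access} gives that result as well.

\begin{thebibliography}{99}

\bibitem{Aaronson} S. Aaronson, ``The learnability of quantum states,''
\emph{Proc. R. Soc. A}, vol.~463, pp.~3089--3114, 2007.

\bibitem{AB} R. Ahlswede and V. Blinovsky, ``Classical capacity of
classical-quantum arbitrarily varying channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~53, no.~2, pp.~526--533, 2007.

\bibitem{AD-A} R. Ahlswede and G. Dueck, ``Identification via channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

\bibitem{AD-B} R. Ahlswede and G. Dueck, ``Identification in the presence of
feedback---a discovery of new capacity formulas,'' \emph{IEEE Trans. Inf. Theory},
vol.~35, no.~1, pp.~30--36, 1989.

\bibitem{AW} R. Ahlswede and A. Winter, ``Strong converse for identification via
quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~3, pp.~569--579,
2002.

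\bibitem{AZ} R. Ahlswede and Z. Zhang, ``New directions in the theory of
identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~4,
pp.~1040--1050, 1995.

\bibitem{ANTV} A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, ``Dense quantum
coding and quantum finite automata,'' \emph{J. ACM}, vol.~49, no.~4, pp.~496--511,
2002.

\bibitem{BB} I. Bjelakovi\'c and H. Boche, ``Classical capacities of compound and
averaged quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7,
pp.~3360--3374, 2009; arXiv:0710.3027.

\bibitem{BD} H. Boche and C. Deppe, ``Secure identification for wiretap channels;
robustness, super-additivity and continuity,'' \emph{IEEE Trans. Inf. Forensics
Security}, vol.~13, no.~7, pp.~1641--1655, 2018.

\bibitem{BDW} H. Boche, C. Deppe, and A. Winter, ``Secure and robust
identification via classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory},
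vol.~65, no.~10, pp.~6734--6749, 2019; arXiv:1801.09967.

\bibitem{survey} L. Br\"uche, M. A. Mross, Y. Zhao, W. Labidi, C. Deppe, and
E. A. Jorswieck, ``Converse techniques for identification via channels,''
arXiv:2407.04582, 2024.

\bibitem{CG} H.-C. Cheng and L. Gao, ``Error exponent and strong converse for
quantum soft covering,'' arXiv:2202.10995, 2022.

\bibitem{DDRT} T. Debris-Alazard, L. Ducas, N. Resch, and J.-P. Tillich,
``Smoothing codes and lattices: systematic study and new bounds,'' \emph{IEEE
Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{HV} T. S. Han and S. Verd\'u, ``New results in the theory of
identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~1,
pp.~14--25, 1992.

\bibitem{Hayashi} M. Hayashi, ``Quantum wiretap channel with non-uniform random
number and its exponent and equivocation rate of leaked information,''
arXiv:1202.0325, 2012.

\bibitem{HCG} M. Hayashi, H.-C. Cheng, and L. Gao, ``Resolvability of
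classical-quantum channels,'' arXiv:2410.16704, 2024.

\bibitem{Klauck} H. Klauck, ``On quantum and probabilistic communication: Las
Vegas and one-way protocols,'' in \emph{Proc. 32nd ACM STOC}, 2000, pp.~644--651.

\bibitem{KNR} I. Kremer, N. Nisan, and D. Ron, ``On randomized one-round
communication complexity,'' \emph{Comput. Complexity}, vol.~8, no.~1, pp.~21--49,
1999.

\bibitem{Loeber} P. L\"ober, \emph{Quantum Channels and Simultaneous ID Coding},
Ph.D. thesis, Universit\"at Bielefeld, 1999.

\bibitem{Nayak} A. Nayak, ``Optimal lower bounds for quantum automata and random
access codes,'' in \emph{Proc. 40th IEEE FOCS}, 1999, pp.~369--376.

\bibitem{SV} A. Sahai and S. Vadhan, ``A complete problem for statistical zero
knowledge,'' \emph{J. ACM}, vol.~50, no.~2, pp.~196--249, 2003.

\bibitem{Singh1} S. Singh, ``Gaussian mean width strong converse bound on the
classical identification capacity of quantum channels,'' arXiv:2606.05032, 2026.

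\bibitem{Singh2} S. Singh, ``The entanglement-assisted transmission capacity is a
strong converse bound for identification,'' arXiv:2608.11000, 2026.

\bibitem{Watanabe} S. Watanabe, ``Minimax converse for identification via
channels,'' arXiv:2011.14741, 2020.

\bibitem{Watrous} J. Watrous, ``Limits on the power of quantum statistical
zero-knowledge,'' in \emph{Proc. 43rd IEEE FOCS}, 2002, pp.~459--468.

\bibitem{Wilde} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge
University Press, 2017.

\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.},
vol.~54, no.~8, pp.~1355--1387, 1975.

\end{thebibliography}

\end{document}
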